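\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=30mm, top=20mm, right=20mm, bottom=20mm, nohead, footskip=7mm]{geometry}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sspan}{span}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\ab}{\mathfrak{a}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A short derivation of Casimir functions\\ for free Carnot groups of steps three and four}
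\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A.\,V.~Podobryaev described all coadjoint orbits of free nilpotent Lie groups of step~3 as joint level sets, and found complete systems of Casimir functions in steps 3 and~4. We give a short proof of these theorems. One exponential moves a covector to a normal form, and the remaining freedom consists of translations. All the quadratic invariants are given by one closed formula.

In step 3 every orbit is an affine section of a direct product of paraboloids and an affine space. An example of rank 4 shows that the orbit itself need not be affinely equivalent to a product of quadrics.
\end{abstract}

\section*{Introduction}

The purpose of this note is to simplify the proofs of the results of A.\,V.~Podobryaev~\cite{podobryaev} on the coadjoint representation of free nilpotent Lie groups (see also~\cite{podobryaev-doklady}). These results provide first integrals for left-invariant optimal control problems. The central one is Theorem~3 of~\cite{podobryaev}: in step 3 a coadjoint orbit is cut out by three families of functions, which are at most quadratic once the values of the central elements are fixed. Theorems~1, 2 and 4 of that paper construct Casimir functions and show that they form complete systems in steps 3 and~4. We prove all four theorems and keep their numbers. The applications to control theory are not considered.

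For step 2 the orbits were found by Yu.\,L.~Sachkov~\cite{sachkov-two-step}. G.~Ratcliff~\cite{ratcliff} studied general orbits of three-step groups with one-dimensional center. More recently, D.~Burde and K.~Dekimpe~\cite{burde-dekimpe} computed the index of free three-step Lie algebras from the kernel of the Poisson bi-vector. F.~Filbir, D.~Nobile and M.~Rauscher~\cite{filbir-nobile-rauscher} characterized orbits in general position, and found their dimensions, for free nilpotent groups of any step. For the special orbits of free three-step groups of arbitrary rank we know only Podobryaev's proof.

That proof is infinitesimal. It solves a linear system for the differential of a future invariant, proves that an auxiliary operator is self-adjoint, and integrates the solution, with a separate construction when the operator is degenerate. Then it checks that the coefficients are constant on orbits, computes Poisson brackets, and compares the number of functions with the corank of the Poisson bi-vector~\cite[Propositions~6--12 and Theorem~3]{podobryaev}.

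We use the group action instead. An explicit exponential makes a covector vanish on a fixed subspace of the next-to-last layer of the Lie algebra. The group elements that preserve this condition act by translations, so the classification becomes linear algebra (Proposition~\ref{prop-normal}). The invariants are coordinates of the normalized covector. Nothing has to be integrated, there is no degenerate case, and no dimension count is needed, because any two points of a level set are joined by a group element. The same argument covers all orbits in step 3 and general orbits in step~4.

The tools are classical. Normalization is the method of moving frames, applied to invariants of Lie algebras by V.~Boyko, J.~Patera and R.~Popovych~\cite{boyko-patera-popovych}; see~\cite[Section~3.4]{katada-malanda} for such a computation in one family of three-step groups. Passing to the stabilizer of the restriction of a covector to a commutative ideal is standard in the orbit method~\cite{corwin-greenleaf}. It also underlies the reduction of S.\,T.~Sadetov and A.\,S.~Vorontsov, which is tried in the introduction of~\cite{podobryaev} with the center as the ideal, and gives nothing there. The useful ideal is the sum of the last \emph{two} layers. The elements and the covector in Proposition~\ref{prop-rank} are those of~\cite[Proposition~3]{podobryaev}.

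One consequence drawn in~\cite{podobryaev} has to be corrected. Its Corollary~1, repeated in its abstract, says that in step 3 an orbit which is not an affine subspace is a direct product of nonsingular quadrics. Up to affine equivalence this holds in ranks 2 and 3, but fails in rank 4. In every rank the orbit is an affine \emph{section} of such a product. The four theorems are not affected.

Notation is fixed in Section~\ref{sec-defs}. Theorems~\ref{th-any-step} and~\ref{th-step3} are proved in Section~\ref{sec-casimirs}, Theorem~\ref{th-orbits} in Section~\ref{sec-orbits}, and Theorem~\ref{th-step4} in Section~\ref{sec-step4}. Section~\ref{sec-orbits} depends only on Section~\ref{sec-defs}. Products of quadrics are discussed in Section~\ref{sec-shape}, which is not used in the proofs of the theorems.

\section{\label{sec-defs}Definitions and notation}

Let $\g = \g_1 \oplus \dots \oplus \g_s$ be the free nilpotent Lie algebra of step $s \geqslant 3$ with generators $e_1, \dots, e_r$, $r \geqslant 2$. The corresponding connected and simply connected Lie group $G$ is \emph{the free Carnot group} of rank $r$ and step $s$. We use the usual realization $\g_m \subset \g_1^{\otimes m}$, in which the bracket is the commutator, and the dimensions $\dim \g_2 = (r^2-r)/2$, $\dim \g_3 = (r^3-r)/3$, see~\cite{serre}.

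The exponential map of $G$ is bijective~\cite{corwin-greenleaf}, so the coadjoint orbit of $p \in \g^*$ is
$$
\orbit_p = \{ p \circ e^{\ad X} \mid X \in \g \}.
$$
We work over $\R$. The proofs remain valid over any field of characteristic zero if $G$ is replaced by the group of operators $e^{\ad X}$. Elements of $\g$ are regarded as linear functions on $\g^*$, and elements of the symmetric algebra $S(\g)$ as polynomials. A property holds for \emph{general} $p$ if it holds on a nonempty Zariski open set.

\begin{definition}
\emph{A Casimir function} is a polynomial on $\g^*$ that is constant on every orbit. A system of functionally independent Casimir functions is \emph{complete} if for general $p$ its joint level set through $p$ equals $\orbit_p$.
\end{definition}

In particular, the size of a complete system is the codimension of a general orbit.

\begin{remark}
\label{rem-density}
A polynomial $f$ that is constant on $\orbit_p$ for general $p$ is a Casimir function, since $f(p \circ e^{\ad X}) - f(p)$ is a polynomial in $p$.
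\end{remark}

Fix $p \in \g^*$ and put $B_p(\xi, \eta) = p([\xi, \eta])$. The pairing $B_p : \g_1 \times \g_{s-1} \to \R$ depends only on $p|_{\g_s}$. Let $k$ be its rank, and let $\h_1 \subset \g_1$ and $\nn \subset \g_{s-1}$ be its left and right kernels. Choose dual bases in complements of the kernels:
\begin{equation}
\label{eq-dual}
\g_1 = \sspan\{\xi_1, \dots, \xi_k\} \oplus \h_1, \quad
\g_{s-1} = \sspan\{\eta_1, \dots, \eta_k\} \oplus \nn, \quad
B_p(\xi_i, \eta_j) = \delta_{ij}.
\end{equation}
Consider the affine subspace
$$
\W = \{ q \in \g^* \mid q = p \ \text{on} \ \nn \oplus \g_s \}.
$$
If $x$ is the $\g_1$-component of $X \in \g$, then the grading gives
\begin{equation}
\label{eq-shift}
(q \circ e^{\ad X})(\eta) = q(\eta) + B_p(x, \eta), \qquad q \in \W, \quad \eta \in \g_{s-1}.
\end{equation}
The last term vanishes for $\eta \in \nn$, and $\g_s$ is central. Hence $\W$ is a union of orbits.

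\section{\label{sec-casimirs}Construction of Casimir functions}

Put $y_j = (\ad e_j)^{s-2} e_{j+1} \in \g_{s-1}$ for $j = 1, \dots, r$, where the indices of generators are taken modulo $r$. Let $M$ be the $r \times r$ matrix with entries $M_{ij} = [e_i, y_j] \in \g_s$, and let $\Delta = \det M \in S(\g_s)$.

\begin{proposition}
\label{prop-rank}
If $(r, s) \neq (2, 3)$, then $\Delta \neq 0$.
\end{proposition}

\begin{proof}
Grade $\g$ by the number of occurrences of each generator. The entry $M_{mm}$ is nonzero, since it contains the word $e_m^{s-1} e_{m+1}$ with coefficient 1. Suppose that $M_{ij}$ has the same multidegree as $M_{mm}$. Then $j = m$: for $r \geqslant 3$ because $\{e_j, e_{j+1}\} = \{e_m, e_{m+1}\}$, and for $s \geqslant 4$ because $e_j$ occurs at least twice. It follows that $i = m$ too. So there is a covector that equals 1 on the diagonal entries and vanishes in all other multidegrees. At this covector $M$ is the identity matrix.
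\end{proof}

Assume that $(r, s) \neq (2, 3)$. Then $y_1, \dots, y_r$ are linearly independent. Extend them to a basis $y_1, \dots, y_d$ of $\g_{s-1}$ and put
\begin{equation}
\label{eq-general}
\xi_i = e_i, \qquad (\eta_1, \dots, \eta_r) = (y_1, \dots, y_r) M^{-1}, \qquad
\nu_j = y_j - \sum_{i=1}^r [e_i, y_j] \, \eta_i, \quad r < j \leqslant d.
\end{equation}
The functions $\eta_i$ and $\nu_j$ are combinations of $y_1, \dots, y_d$ with coefficients in $\Delta^{-1} S(\g_s)$. Let $\Delta(p) \neq 0$. On the level set of $\g_s$ through $p$ the coefficients are constants, so $\eta_i$ and $\nu_j$ become elements of $\g_{s-1}$. These elements satisfy $B_p(e_i, \eta_j) = \delta_{ij}$ and $B_p(e_i, \nu_j) = 0$. Thus~\eqref{eq-dual} holds with $k = r$ and $\h_1 = 0$, and the $\nu_j$ form a basis of $\nn$.

\begin{theorem}
\label{th-any-step}
Let $s \geqslant 3$ and $(r, s) \neq (2, 3)$. The following are independent Casimir functions:\\
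\emph{(1)} the elements of a basis of $\g_s$;\\
\emph{(2)} the $\dim \g_{s-1} - r$ polynomials $C_j = \Delta \nu_j$, which have degree $r+1$ and are linear on the level sets of $\g_s$.\\
If $\Delta(p) \neq 0$, their joint level set through $p$ is $\W$.
\end{theorem}

\begin{proof}
The last assertion holds because the $\nu_j$ form a basis of $\nn$. Since $\orbit_p \subset \W$, Remark~\ref{rem-density} shows that we have Casimir functions. By Cramer's rule $C_j$ is homogeneous of degree $r$ in $\g_s$ and of degree 1 in $\g_{s-1}$. Independence follows from $\partial C_j / \partial y_i = \Delta \delta_{ij}$ for $i, j > r$.
\end{proof}

\begin{theorem}
\label{th-step3}
Let $s = 3$ and $r \geqslant 3$. The $(r^3-r)/3$ elements of a basis of $\g_3$ and the $(r^2-3r)/2$ polynomials $C_j$ form a complete system of Casimir functions. If $\Delta(p) \neq 0$, then $\orbit_p$ is the affine subspace $\W$.
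\end{theorem}

\begin{proof}
Let $\Delta(p) \neq 0$ and $q \in \W$. By~\eqref{eq-shift}, for $x = \sum_i (q-p)(\eta_i) \xi_i$ the covector $p \circ e^{\ad x}$ agrees with $q$ on $\g_2 \oplus \g_3$. For $y \in \g_2$ the operator $e^{\ad y}$ acts on $\W$ as the translation by $B_p(y, \cdot\,)$. These translations fill $\g_1^*$, since $k = r$. So $q \in \orbit_p$.
\end{proof}

\section{\label{sec-orbits}Coadjoint orbits}

In this section we assume that
\begin{equation}
\label{eq-cases}
s = 3 \ \text{and $p$ is arbitrary}, \qquad \text{or} \qquad s = 4 \ \text{and} \ \h_1 = 0.
\end{equation}
Put $\h = \h_1$ in the first case and $\h = \g_2$ in the second, so that $\h \subset \g_{s-2}$. Let $\kk \subset \h$ be the kernel of the skew-symmetric form $B_p|_{\h}$. Call a covector $u \in \W$ \emph{normalized} if $u(\eta_1) = \dots = u(\eta_k) = 0$.

\begin{proposition}
\label{prop-normal}
Under assumption~\eqref{eq-cases}, two normalized covectors lie on the same orbit if and only if they agree on $\kk$.
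\end{proposition}

\begin{proof}
Let $u$ be normalized, and let $\perp$ denote the orthogonal complement in $\g$ with respect to $B_u$. Put $\ab = \g_{s-1} \oplus \g_s$ and $\mm = \h \oplus \ab$. In both cases $\mm$ consists of the elements whose $\g_1$-component lies in $\h_1$. Hence $\mm = \ab^{\perp}$, and by~\eqref{eq-shift} the covector $u \circ e^{\ad X}$ is normalized exactly when $X \in \mm$.

For such $X$ the grading gives $[X, \g] \subset \ab$. Therefore $u \circ (\ad X)^2 = B_u(X, [X, \cdot\,]) = 0$ and
$$
u \circ e^{\ad X} = u + B_u(X, \cdot\,).
$$
The covectors $B_u(X, \cdot\,)$, $X \in \mm$, form the annihilator of $\mm^{\perp}$. So a normalized covector belongs to $\orbit_u$ if and only if it agrees with $u$ on $\mm^{\perp}$.

From $\ab \subset \mm = \ab^{\perp}$ we get $\ab \subset \mm^{\perp} \subset \mm$, whence $\mm^{\perp} = \Ker(B_u|_{\h}) \oplus \ab$. Next, $[\h, \h] \subset \nn \oplus \g_s$. For $s = 4$ this follows from the grading, and for $s = 3$ from the Jacobi identity, since $[\g_1, [\h_1, \h_1]] \subset [\h_1, \g_2] \subset \Ker p$. Thus $B_u|_{\h} = B_p|_{\h}$ and $\mm^{\perp} = \kk \oplus \ab$. Finally, all normalized covectors agree on $\ab$ by~\eqref{eq-dual}.
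\end{proof}

\begin{theorem}
\label{th-orbits}
Let $s = 3$ and $p \in \g^*$ be arbitrary, or let $s = 4$ and $\h_1 = 0$. Then $\orbit_p$ is the joint level set through $p$ of\\
\emph{(1)} the linear functions from $\g_s$;\\
\emph{(2)} the linear functions from $\nn$;\\
\emph{(3)} the functions
\begin{equation}
\label{eq-F}
F_{\gamma} = \gamma - \sum_{i=1}^k \eta_i \, [\xi_i, \gamma] + \frac12 \sum_{i,j=1}^k \eta_i \eta_j \, [\xi_i, [\xi_j, \gamma]], \qquad \gamma \in \kk,
\end{equation}
which have degree at most two on the level sets of $\g_s$.\\
The same functions define every other orbit contained in $\W$.
\end{theorem}

\begin{proof}
Functions (1) and (2) define the invariant set $\W$. For $q \in \W$ put
$$
\bar q = q \circ e^{-\ad x} \in \orbit_q, \qquad x = \sum_{i=1}^k q(\eta_i) \xi_i.
$$
By~\eqref{eq-shift} the covector $\bar q$ is normalized. For $\gamma \in \kk \subset \g_{s-2}$ we have $(\ad x)^3 \gamma = 0$, so $\bar q(\gamma) = F_{\gamma}(q)$. By Proposition~\ref{prop-normal}, two points of $\W$ lie on the same orbit if and only if all the $F_{\gamma}$ take equal values at them. The bound on the degree holds because $[\xi_i, [\xi_j, \gamma]] \in \g_s$.
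\end{proof}

Note that $F_{\gamma}$ is linear in $\gamma$ and $F_{\gamma} - \gamma \in S(\g_{s-1} \oplus \g_s)$. So bases of $\g_s$, $\nn$ and $\kk$ give independent equations of the orbit. The proof used only the grading of $\g$, not its freeness.

\begin{remark}
\label{rem-comparison}
Let us check that these are the functions of~\cite{podobryaev}. There $\nn$ is denoted by $\Ker B^{12}_p$ for $s=3$ and by $\Ker B^{13}_p$ for $s=4$, and the functions of type (2) become elements of $\nn$ when the values of $\g_s$ are fixed. The functions of type (3) are denoted by $\widehat I_{\gamma} - \widehat Q_{\gamma}$. Up to a cleared denominator, which is constant on $\W$, they have the form $\gamma - Q$ on $\W$, where $Q \in S(\g_{s-1} \oplus \g_s)$ is constructed so that
$$
B_q(\xi, d_q Q) = B_q(\xi, \gamma), \qquad \xi \in \g_1, \quad q \in \W.
$$
This equation determines $d_q Q$ modulo $\nn \oplus \g_s$, and so determines $Q|_{\W}$ up to a constant. It holds for $Q = \gamma - F_{\gamma}$, because $F_{\gamma}$ is constant on the orbits in $\W$. Hence $\widehat I_{\gamma} - \widehat Q_{\gamma}$ and $F_{\gamma}$ agree on $\W$ up to a nonzero factor and an additive constant.
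\end{remark}

\begin{example}
Let $r = 2$, $s = 3$, and write $e_{ij} = [e_i, e_j]$, $e_{ijm} = [e_i, e_{jm}]$. Suppose that $\alpha = p(e_{112}) \neq 0$ and put $\beta = p(e_{212})$. We may take $\xi_1 = e_1$ and $\eta_1 = e_{12}/\alpha$. The space $\kk$ is spanned by $\gamma = \beta e_1 - \alpha e_2$, and $F_{\gamma} = \gamma + \frac12 e_{12}^2$ on $\W$. We recover the known complete system $e_{112}$, $e_{212}$, $e_1 e_{212} - e_2 e_{112} + \frac12 e_{12}^2$ of the Cartan group.
\end{example}

\section{\label{sec-step4}Free Carnot groups of step 4}

For $s = 4$ it remains to choose a basis of $\kk = \Ker(B_p|_{\g_2})$ that depends polynomially on $p$. Fix a basis of $\g_2$, and let $N$ be the skew-symmetric matrix of its brackets. The bracket of $v, w \in \g_2$ is $v \otimes w - w \otimes v$, so the entries of $N$ above the diagonal are linearly independent elements of $\g_4$. Thus $N(p)$ runs over all skew-symmetric matrices.

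If $\dim \g_2$ is even, then $\kk = 0$ for general $p$. If it is odd, then $\dim \kk = 1$ for general $p$. In this case let $\gamma$ be a nonzero column of the adjugate matrix of $N$. It is a combination of the basis vectors of $\g_2$ with coefficients in $S(\g_4)$, and it spans $\kk$ for general $p$. Define $F_{\gamma}$ by~\eqref{eq-F} and~\eqref{eq-general}, treating these coefficients as scalars in the brackets.

\begin{theorem}
\label{th-step4}
For $s = 4$ and any $r \geqslant 2$ a complete system of Casimir functions is formed by\\
\emph{(1)} the elements of a basis of $\g_4$;\\
\emph{(2)} the $\dim \g_3 - r$ polynomials $C_j$, which are linear on the level sets of $\g_4$;\\
\emph{(3)} if $r(r-1)/2$ is odd, the polynomial $\Delta^2 F_{\gamma}$, which has degree at most two on these level sets.
\end{theorem}

\begin{proof}
The function $\Delta^2 F_{\gamma}$ is a polynomial, since the $\Delta \eta_i$ are. For general $p$ we have $\Delta(p) \neq 0$, so $\h_1 = 0$, and functions (1), (2) define $\W$ by Theorem~\ref{th-any-step}. On $\W$ the factor $\Delta$ and the coefficients of $\gamma$ and $\eta_i$ are constant. By Theorem~\ref{th-orbits} the joint level set of (1)--(3) through $p$ is $\orbit_p$. By Remark~\ref{rem-density} these are Casimir functions. Functions (1), (2) are independent and do not involve the variables from $\g_2$, while function (3) does. So the whole system is independent.
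\end{proof}

For $r = 2, 3, 4$ the system has $4$, $24$, $76$ elements, in agreement with the indices computed in~\cite[Remark~3.6]{burde-dekimpe}.

\section{\label{sec-shape}Orbits of step 3 and products of quadrics}

Let $s = 3$ and $p \in \g^*$. Take a basis $\gamma_1, \dots, \gamma_l$ of $\kk$, and let $D_a$ be the $k \times k$ matrix with entries $p([\xi_i, [\xi_j, \gamma_a]])$. It is symmetric by the Jacobi identity, since $\gamma_a \in \h_1$. By a quadric we mean a hypersurface of degree two in an affine space. Direct products are understood up to an affine change of coordinates.

\begin{corollary}
\label{crl-shape}
Let $s = 3$. In suitable affine coordinates $(t, z, w) \in \R^k \times \R^l \times \R^{r-l}$ on $\W$ the orbit $\orbit_p$ is given by
\begin{equation}
\label{eq-graph}
z_a = \tfrac12 \, t^T D_a t, \qquad a = 1, \dots, l.
\end{equation}
It is the intersection of $\W$ with a direct product of an affine space and at most $l$ paraboloids. If $r \leqslant 3$, it is itself an affine space or the product of an affine space and one paraboloid.
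\end{corollary}

\begin{proof}
The functions $t_i = \eta_i$ together with a basis $\gamma_1, \dots, \gamma_l, w_1, \dots, w_{r-l}$ of $\g_1$ are coordinates on $\W$. Every $\eta \in \g_2$ equals $\sum_i B_p(\xi_i, \eta) \eta_i$ modulo $\nn$. So there are constant columns $c_a$ such that the column $b_a = ([\xi_j, \gamma_a])_{j=1}^k - c_a$ equals $D_a t$ on $\W$. Then $F_{\gamma_a} = \gamma_a - t^T c_a - \frac12 t^T D_a t$ on $\W$. This gives~\eqref{eq-graph} with $z_a = \gamma_a - t^T c_a - F_{\gamma_a}(p)$.

Choose symmetric matrices $R_a$ with $D_a R_a D_a = D_a$. On $\W$ equations~\eqref{eq-graph} read $z_a = \frac12 b_a^T R_a b_a$. Since $\g_2 \simeq \Lambda^2 \g_1$, all the $z_a$ and all the entries of the $b_a$ form part of an affine coordinate system on $\g^*$. So in $\g^*$ the new equations involve disjoint groups of coordinates and define the required product.

If $r \leqslant 3$, then $k \leqslant 1$ or $l \leqslant 1$, so the $D_a$ span a space of dimension at most one. After a linear change of $z$ at most one of equations~\eqref{eq-graph} is nonlinear.
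\end{proof}

\begin{example}
\label{ex-not-product}
Let $r = 4$. The elements $e_{ijm}$, $j < m$, span $\g_3$, and all relations between them follow from $e_{ijm} - e_{jim} + e_{mij} = 0$, $i < j < m$. So there is a covector $p$ that equals 1 on $e_{113}$, $e_{124}$, $e_{214}$ and vanishes on the other $e_{ijm}$, $j<m$, and on $\g_1 \oplus \g_2$. We may take
$$
\xi_1 = e_1, \quad \xi_2 = e_2, \qquad \eta_1 = e_{13}, \quad \eta_2 = e_{14}, \qquad \gamma_1 = e_3, \quad \gamma_2 = e_4.
$$
Then $\orbit_p$ is given in $\W \simeq \R^6$ by $z_1 = \frac12 t_1^2$, $z_2 = t_1 t_2$. Substituting these expressions and comparing monomials, we see that the polynomials of degree at most two on $\W$ that vanish on $\orbit_p$ are
$$
\alpha (t_1^2 - 2 z_1) + \beta (t_1 t_2 - z_2) + \delta (t_1 z_2 - 2 t_2 z_1), \qquad \alpha, \beta, \delta \in \R.
$$
In particular, $\W$ is the affine hull of $\orbit_p$. The quadratic part of every nonzero polynomial in this family has a partial derivative that is a nonzero multiple of $t_1$. Indeed, differentiate in $z_2$ if $\delta \neq 0$, in $t_2$ if $\delta = 0 \neq \beta$, and in $t_1$ otherwise. So no two nonzero polynomials of the family depend on disjoint groups of variables, in any affine coordinates on $\W$.

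A product of quadrics and an affine space that has codimension two in its affine hull does have two such equations. Hence $\orbit_p$ is not such a product. The proof of~\cite[Corollary~1]{podobryaev} treats the variables from different spaces $[\gamma_a, \g_1]$ as independent, but functions of type (2) can relate them. Here $e_{13} - e_{24} \in \nn$.
\end{example}

\end{document}
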